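# Death by a Thousand Corrections: Instability of Intersectional Parity under Alternating Fairness Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycentric correction for one sensitive attribute can create disparity for another, and a natural response is to correct the two in turn. In the Gaussian model of Fernandes Machado, Jamotton and Charpentier, this never raises the joint disparity. We show that not even an approximate form of that guarantee holds in general. For every $\varepsilon>0$, we construct two *independent* categorical attributes and a uniform score with joint disparity at most $\varepsilon$. After $O(\varepsilon^{-1/2})$ alternating corrections, almost all of one hidden group lies below the median and almost all of the other lies above it. Both marginal audits stay at most $\varepsilon$ throughout. Further corrections erase nearly all the variance of the score, although a single joint correction would cost at most $\varepsilon$. The number of steps to segregation is optimal up to a constant. When only the first targeted attribute is initially unfair, the worst-case hidden externality after $k$ steps is exactly $k^2$ times its disparity. The construction uses many categories, and we prove that their number must grow as $\varepsilon\to0$.

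## 1 Introduction

Scores used in lending, hiring and insurance may be required to satisfy demographic parity for several sensitive attributes. For a single attribute, the least costly way to comply is to transport each group's scores to the Wasserstein barycenter of the groups [2, 9]. Fernandes Machado, Jamotton and Charpentier [3] study the *externalities* of this correction: its effects on a second attribute, on an unobserved attribute, and on the joint sensitive profile.

A practitioner who finds that correcting $D_1$ has harmed $D_2$ may correct $D_2$, return to $D_1$, and so on. The Gaussian analysis in [3] is reassuring about this practice. The joint index never increases, and for independent attributes it vanishes after two steps. Moreover, for any distribution, a score with zero joint disparity is never changed. This suggests a question: *does a score that is almost intersectionally fair remain so under repeated corrections?*

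We show that it need not. Alternating corrections can execute a sorting algorithm on a hidden attribute that is independent of each observed attribute and of the original score.

### 1.1 Related Work

The closest work is [3]. Its Gaussian externalities require correlated attributes. Its categorical example has an interaction $D_1D_2$ that survives correction, but the joint audit detects that interaction from the start. In our example, the joint audit is initially almost zero and the corrections produce the disparity. This also separates our question from fairness gerrymandering [6] and from bounds on intersectional fairness through marginal quantities [10], which concern a fixed predictor. Empirical evidence of externalities appears in [1].

Hu, Ratz and Charpentier [5] introduced sequential barycentric correction and identified it with the joint correction. For the literal composition of marginal maps, the categorical example of [3] shows that this identity needs further assumptions. We show that repeated composition can end far from the joint correction even when the latter barely moves the score. Olshen and Rajaratnam [12] study convergence of a related iteration that standardizes only means and variances. We know of no earlier instability result for barycentric corrections.

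Several of our tools are classical. We use odd–even transposition sort [8] and the one-time pad [13], the latter in a recursion resembling Tsirelson's equation [14]. Kimeldorf and Sampson [7] showed that strong dependence can be weakly close to independence. Our stability proof is inspired by the use of sorted sums to bound total motion in consensus systems [4].

Our contributions are:

- We construct almost fair scores, with any prescribed atomless law of finite variance, that alternating correction first segregates and then collapses (Proposition 3.1). For uniform scores, both time scales are optimal.
- We determine the exact worst-case hidden externality after $k$ corrections (Proposition 3.2).
- We show that continuous scores can imitate any tie-breaking of discrete scores over any finite horizon (Proposition 4.2).
- We prove stability, uniformly in time, when either attribute has a fixed finite distribution (Proposition 5.1).

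Section 2 gives the framework and upper bounds, Section 3 the lower bounds, Section 4 the construction, and Section 5 its limits. Proofs are in the Appendix.

## 2 Wasserstein Audits under Alternating Correction

### 2.1 Indices, Ranks and Corrections

A *score* is a square-integrable real random variable with an atomless law. Attributes take finitely many values, and $\|\cdot\|$ is the $L^2$ norm. For an attribute $G$, let $p_a=\mathbb P(G=a)>0$. Let $F_a$ and $Q_a$ be the distribution and quantile functions of $Z$ given $G=a$. The barycentric index is
$$\mathcal U_G(Z)=\sum_a p_a\|Q_a-\bar Q\|^2,\qquad \bar Q=\sum_a p_aQ_a .$$
We write $\mathcal U_1,\mathcal U_2,\mathcal U_{\rm joint}$ for $G=D_1,\ D_2,\ (D_1,D_2)$. The *conditional rank* is $R_G(Z)=F_G(Z)$, and the *corrected score* is $\bar Q(R_G(Z))$. We use two standard facts.

**(F1)** The rank $R_G(Z)$ is uniform on $[0,1]$ and independent of $G$. Also, $Z=Q_G(R_G(Z))$ and $\bar Q$ is strictly increasing. Hence the corrected score equals $\mathbb E[Z\mid R_G(Z)]$, and its squared distance from $Z$ is $\mathcal U_G(Z)$.

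**(F2)** For square-integrable $X,Y$, possibly with atoms, optimality of the monotone coupling gives $\sum_ap_a\|Q_a^X-Q_a^Y\|^2\le\|X-Y\|^2$. Therefore
$$\|\bar Q^X-\bar Q^Y\|\le\|X-Y\|,\qquad \big|\mathcal U_G(X)^{1/2}-\mathcal U_G(Y)^{1/2}\big|\le\|X-Y\|.$$
In particular, $\mathcal U_G\le\mathcal U_{\rm joint}$ when $G$ is a function of $(D_1,D_2)$.

Let $[k]=1$ for odd $k$ and $[k]=2$ for even $k$. Put $Z^{(0)}=Z$, and let $Z^{(k)}$ be the correction of $Z^{(k-1)}$ for $D_{[k]}$. Let $V_0=F(Z)$, where $F$ is the distribution function of $Z$. Then
$$V_k=R_{D_{[k]}}(V_{k-1}),\qquad Z^{(k)}=q_k(V_k),\tag{1}$$
where $q_k$ is the quantile function of $Z^{(k)}$.

### 2.2 How Fast Externalities Can Accumulate

**Proposition 2.1 (Speed limits).** *Let $d=\mathcal U_1(Z)^{1/2}+\mathcal U_2(Z)^{1/2}$. For every $k\ge0$ and every attribute $G$,*
$$\max_{j=1,2}\mathcal U_j(Z^{(k)})\le d^2,\qquad \mathcal U_G(Z^{(k)})^{1/2}\le\mathcal U_G(Z)^{1/2}+kd,\qquad \operatorname{Var}Z^{(k)}\ge\operatorname{Var}Z-kd^2 .$$

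See Appendix A.1 for the proof.

If $\mathcal U_{\rm joint}(Z)\le\varepsilon$, then $d^2\le4\varepsilon$. Creating a fixed amount of joint disparity therefore takes $\Omega(\varepsilon^{-1/2})$ steps, and losing a fixed amount of variance takes $\Omega(\varepsilon^{-1})$ steps. Both orders are attained.

## 3 What a Small Joint Index Can Conceal

### 3.1 Segregation and Collapse

Let $\mu$ be an atomless law with quantile function $q$ and variance $\sigma^2<\infty$. Define
$$\omega(t)=\inf\{2\|q-f\|+t\operatorname{Lip}(f):\ f\text{ Lipschitz on }[0,1]\}.$$
Lipschitz functions are dense in $L^2$, so $\omega(t)\to0$ as $t\to0$. For the uniform law on $[0,1]$, $\omega(t)\le t$. The following is our main result.

**Proposition 3.1 (Instability of intersectional parity).** *Let $T\ge n\ge4$ be integers. There exist independent, uniformly distributed categorical attributes $D_1,D_2$, a fair sign $H$, and a score $Z\sim\mu$ with the following properties. The sign $H$ is a function of $(D_1,D_2)$ and is independent of each of them separately.*

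1. *Initial parity. We have $\mathcal U_2(Z)=\mathcal U_H(Z)=0$ and $\mathcal U_{\rm joint}(Z)\le\omega(3/n)^2$. For every joint profile and every threshold $z$,*
$$|\mathbb P(Z\le z\mid D_1,D_2)-\mathbb P(Z\le z)|\le3/n.$$
2. *Small marginal audits. For all $k\ge0$ and $j\in\{1,2\}$, $\ \mathcal U_j(Z^{(k)})\le\omega(3/n)^2$.*
3. *Segregation. For $n\le k\le T$,*
$$\mathbb P\big(H\ne\operatorname{sign}(Z^{(k)}-q_k(1/2))\big)\le3/n .$$
*At time $n$, the overall law has barely changed: $W_2(\mathcal L(Z^{(n)}),\mu)\le3\,\omega(n^{-1/2})$.*
4. *Collapse. For $k\le T$, $\ \operatorname{sd}(Z^{(k)})\le\sigma e^{-k/n^2}+2\,\omega(1/n)$.*

See Appendix A.4 for the proof.

**Uniform scores.** Take $\mu$ uniform and $\varepsilon=9/n^2$. For a fair sign $H$, comparing group means gives
$$\mathcal U_H(X)\ge(\mathbb E[HX])^2.\tag{2}$$
Part 3 yields $\mathbb E[HZ^{(n)}]\ge\frac14-\frac3n-\frac3{\sqrt n}$. Thus $3\varepsilon^{-1/2}$ corrections raise the hidden disparity from $0$, and the joint disparity from at most $\varepsilon$, to at least $1/16-o(1)$.

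The value $1/16$ is the largest disparity that a fair sign can have under a uniform score, because both conditional quantile functions lie between $u/2$ and $(1+u)/2$.

By part 4, any fixed fraction (below one) of the variance is then lost within $O(\varepsilon^{-1})$ steps, for small $\varepsilon$. Both step counts match Proposition 2.1. One correction for the pair $(D_1,D_2)$ would instead have given exact joint parity at a variance loss of at most $\varepsilon$.

**Gaussian marginals do not help.** Take $\mu=\mathcal N(0,1)$ and number the categories $1,\dots,K$. Replace $D_j$ by the standard normal quantile of $(D_j-\zeta_j)/K$, where the $\zeta_j$ are fresh independent uniforms. No conditional score law changes. The attributes are now independent standard Gaussians, and the score is standard Gaussian. Yet the joint index rises from $o(1)$ to at least $2/\pi-o(1)$. The additive form of the score in [3] therefore cannot be dropped.

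### 3.2 A Sharp Bound for a Hidden Attribute

**Proposition 3.2 (Exact quadratic law).** *Fix $k\ge1$. Over all attributes $D_1,D_2,H$ and all scores with $\mathcal U_2(Z)=\mathcal U_H(Z)=0<\mathcal U_1(Z)$,*
$$\sup\frac{\mathcal U_H(Z^{(k)})}{\mathcal U_1(Z)}=k^2 .$$
*The supremum is unchanged if the three attributes must be uniform and pairwise independent, with $H$ binary.*

See Appendix A.5 for the proof. In the Gaussian model of [3], pairwise independence makes this ratio zero.

## 4 An Explicit Construction

We first work with discrete scores and break their ties as we please. We then remove that freedom.

A *tied run* for attributes $(L_1,L_2)$ is a sequence $X_0,\dots,X_T$ of finitely valued real random variables such that:

- **(T1)** $X_k$ is independent of $L_{[k]}$, for $k\ge0$;
- **(T2)** $X_{k-1}=g_k(X_k,L_{[k]})$ with $g_k$ nondecreasing in its first argument, for $k\ge1$;
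- **(T3)** $X_k=\mathbb E[X_{k-1}\mid X_k]$, for $k\ge1$.

Thus $X_k$ is a barycentric correction of $X_{k-1}$ under some ordering of tied individuals. A value $x$ of $X_k$ occupies the rank interval $J_k(x)=[\mathbb P(X_k<x),\mathbb P(X_k\le x))$.

### 4.1 A Tied Run That Sorts

Let $N=2n\ge8$. Place one cohort of mass $1/N$ in each of the *slots* $1,\dots,N$. For $0\le i\le N$, *block* $i$ consists of the slots in $\{i,i+1\}\cap[1,N]$.

Each individual has fixed labels $L_1,L_2\in\{\pm1\}$, and $H=L_1L_2$. The cohorts starting in slots $2,\dots,N-1$ have labels that repeat the pattern
$$(+,-),\ (+,+),\ (-,+),\ (-,-).$$
In each of the two end cohorts, $L_1$ is opposite to that of the adjacent cohort, and $L_2$ is a fair sign.

*Round* $k\ge1$ acts on every block $i\equiv k\pmod 2$ with $2\le i\le N-2$. It exchanges the two cohorts if the lower one has $H=+1$ and the upper one has $H=-1$. For $N=10$:

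| Rounds completed | $H$ in slots $2,\dots,9$ |
|---|---|
| 0 | − + − + − + − + |
| 1 | − − + − + − + + |
| 2 | − − − + − + + + |
| 3 | − − − − + + + + |

Let $S_k$ be an individual's slot after $k$ rounds, and let $I_k$ be the block with the parity of $k$ that contains $S_k$. Put
$$J(i)=\big[\tfrac{i-1}N,\tfrac{i+1}N\big)\cap[0,1).$$
Choose any strictly increasing function $z_0$ on the even blocks. For $i\equiv k\pmod2$, let $z_k(i)$ be the average of $z_{k-1}$ over the neighbors of $i$ in the path $0,1,\dots,N$.

**Proposition 4.1 (Sorting by tie-breaking).**

1. *The labels $L_1,L_2$ are independent fair signs, and $I_0$ is independent of $H$. For $s=0,\dots,N$, $\ |\mathbb P(S_0\le s\mid L_1,L_2)-s/N|\le4/N$.*
2. *After $j\le n-1$ rounds, the signs $H$ in slots $2,\dots,N-1$ form the word $(-)^j(-+)^{n-1-j}(+)^j$. Later rounds change nothing.*
3. *The variables $X_k=z_k(I_k)$ form a tied run of any length, and $J_k(X_k)=J(I_k)$.*

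See Appendix A.2 for the proof.

### 4.2 From Tied Scores to Continuous Scores

**Proposition 4.2 (Continuous scores imitate every tied run).** *Let $X_0,\dots,X_T$ be a tied run with $T$ even, and let $\delta>0$. On an enlarged probability space, there exist a uniform variable $V_0$ on $[0,1)$ and variables $E_1,E_2$, uniform on a common finite set and independent of each other and jointly independent of the original variables, with the following properties for $D_j=(L_j,E_j)$.*

1. *Given $E_2$ and the original variables, $V_0$ is uniform on $J_0(X_0)$.*
2. *The ranks in (1) satisfy $\mathbb P(V_k\notin J_k(X_k))\le\delta$ for $k\le T$.*
3. *Every score $Z=q(V_0)$ with $q$ strictly increasing satisfies $\|Z^{(k)}-X_k\|\le\|Z-X_0\|+\delta$ for $k\le T$.*

See Appendix A.3 for the proof.

**Why a pad is needed.** One could write the desired future order into the low-order digits of the score. However, a correction for $D_j$ erases all dependence on $D_j$, including dependence that a later step would need.

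We therefore place an individual within its rank interval at time $k$ at the relative position
$$\xi_k+\eta_k\cdot(\text{desired rank at time }k+1)\pmod 1,$$
where $\eta_k$ is small and $\xi_k$ is a uniform pad seen only by the attribute corrected *next*. Given the attribute just corrected, this position is exactly uniform, so there is nothing to erase. Given the next attribute, the pad is almost constant, and the desired order reappears.

## 5 Stability for a Fixed Number of Categories

The pads give the attributes many categories. Some growth in their number is necessary.

Suppose one of the two attributes has category probabilities $(p_a)$. Let $\Theta$ be the set of their subset sums, and put $\kappa=(|\Theta|-1)/\min_ap_a$. For $K$ equally likely categories, $\kappa=K^2$. The other attribute, and the dependence between the two, are arbitrary.

**Proposition 5.1 (Uniform stability).** *Let $V_*=R_{(D_1,D_2)}(Z)$ and $\alpha=\mathbb E|V_*-V_0|$. Then*
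$$\sup_k\mathbb E|V_k-V_*|\le2(\kappa+3)\alpha .$$
*If $Z\in[0,1]$, then $\sup_k\mathcal U_{\rm joint}(Z^{(k)})\le3\sqrt{2(\kappa+3)\alpha}$. If $Z$ is uniform on $[0,1]$, then $\alpha\le2\,\mathcal U_{\rm joint}(Z)^{1/2}$.*

See Appendix A.6 for the proof.

Consider a uniform score and attributes with equally likely categories. For the joint disparity to rise from $\varepsilon$ to a fixed constant, *each* attribute needs $\Omega(\varepsilon^{-1/4})$ categories.

**An audit that cannot be amplified.** Within each category of $D_{[k]}$, the correction is almost surely invertible. The chain rule for mutual information therefore gives
$$\operatorname{MI}(Z^{(k)};D_1,D_2)=\operatorname{MI}(Z^{(k-1)};D_1,D_2)-\operatorname{MI}(Z^{(k-1)};D_{[k]}).$$
So a joint audit based on mutual information, in the spirit of [11], never increases. In Proposition 3.1, information about the profile is present from the start, at a scale too fine to affect any acceptance rate by more than $3/n$. The corrections move it to the scale at which decisions are made.

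## 6 Conclusion

A small joint Wasserstein index, independent attributes, and small marginal audits at every step do not together make repeated correction safe. The procedure can segregate a hidden group and then destroy the score, each at the fastest possible order of speed.

Our examples are worst cases, built for full corrections and for a horizon fixed in advance. Their number of categories is doubly exponential in that horizon, whereas Proposition 5.1 forces only polynomial growth in $1/\varepsilon$. Closing this gap and treating partial corrections remain open.

## A Proofs

We use two elementary estimates. First, if $V$ is uniform on $[0,1]$, then for any $X$ and $t$,
$$\mathbb P\big(\mathbf 1_{X\ge t}\ne\mathbf 1_{V\ge t}\big)\le3\,(\mathbb E|X-V|)^{1/2}.\tag{3}$$
Indeed, with $h=(\mathbb E|X-V|)^{1/2}$, the event requires $|V-t|\le h$ or $|X-V|>h$.

Second, let $X,Y$ be atomless, and suppose the conditional distribution functions of $Y$ given $G$ are $\Lambda$-Lipschitz. Then, for every $h>0$,
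$$\mathbb E|R_G(X)-R_G(Y)|\le2\Lambda h+2\,\mathbb P(|X-Y|>h).\tag{4}$$
To see this, put $\pi_a=\mathbb P(|X-Y|>h\mid G=a)$. Both $\sup_x|F_a^X(x)-F_a^Y(x)|$ and $\mathbb E\big[|F_a^Y(X)-F_a^Y(Y)|\,\big|\,G=a\big]$ are at most $\Lambda h+\pi_a$. Add these bounds and average over $a$.

### A.1 Proof of Proposition 2.1

By (F1), $d_k:=\|Z^{(k)}-Z^{(k-1)}\|=\mathcal U_{[k]}(Z^{(k-1)})^{1/2}$. Thus $d_1\le d$, and (F2) gives $d_2\le\mathcal U_2(Z)^{1/2}+d_1=d$. For $k\ge2$, we have $\mathcal U_{[k+1]}(Z^{(k-1)})=0$, so (F2) gives $d_{k+1}\le d_k$.

For $k\ge1$, the two marginal indices of $Z^{(k)}$ are $0$ and $d_{k+1}^2$. This proves the first claim. The second follows from (F2) and $\|Z^{(k)}-Z\|\le kd$. Finally, step $k$ is a conditional expectation, so it lowers the variance by exactly $d_k^2$. ∎

### A.2 Proof of Proposition 4.1

Consider the following invariant:

**(B)** In every block $i$, the two values of $L_{[i]}$ have equal mass, and each value occupies a single slot.

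It holds initially, including in the one-slot blocks $0$ and $N$. Two cohorts exchanged in block $i$ have opposite $L_{[i]}$ and opposite $H$. They therefore agree on the other label, which is the only label that (B) involves in blocks $i\pm1$. So every exchange preserves (B).

*Part 1.* By (B), $\mathbb EL_1=\mathbb EL_2=0$. Initially $H$ is balanced in every even block. Hence $H$ is independent of $I_0$ and $\mathbb E[L_1L_2]=0$. It follows that $(L_1,L_2)$ is uniform on $\{\pm1\}^2$.

Fix a label pair $l$ and let $c(s)=N\,\mathbb P(S_0\le s,(L_1,L_2)=l)$. Slot $1$ contributes $0$ or $1/2$. For $s<N$, the periodic slots $2,\dots,s$ contribute a number within $3/4$ of $(s-1)/4$. Also $c(0)=0$ and $c(N)=N/4$. Thus $|c(s)-s/4|\le1$, which is the stated bound.

*Part 2.* Suppose the formula holds after $j\le n-2$ rounds. The adjacent pairs $(+,-)$ then occupy blocks $j+3,j+5,\dots,N-j-3$, a list that is empty when $j=n-2$. These blocks have the parity of $j+1$. Exchanging all these pairs gives the formula for $j+1$. The final word has no pair $(+,-)$.

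*Part 3.* Each $z_k$ is strictly increasing, by induction. Each $S_k$ is uniform on the slots. Hence $J_k(X_k)=J(I_k)$, and (B) gives (T1).

Round $k$ moves individuals only within blocks of the parity of $k$. So $I_{k-1}$ and $I_k$ are the two blocks containing $S_{k-1}$. By (B), the pair $(I_k,L_{[k]})$ determines $S_{k-1}$, and hence $I_{k-1}\in\{I_k-1,I_k+1\}$. Distinct values of $I_k$ differ by at least $2$, so this dependence is nondecreasing in $I_k$. This is (T2).

Given $I_k=i$, the slot $S_{k-1}$ is uniform on block $i$. So $I_{k-1}$ is uniform on the neighbors of $i$, which gives (T3). ∎

### A.3 Proof of Proposition 4.2

**Construction.** Let $\ell\in(0,1]$ be the smallest length of an interval $J_k(x)$, over $k\le T$ and values $x$ of positive probability. Fix $\eta_T\in(0,1)$, to be chosen last. Set
$$\eta_k=\ell\,\eta_{k+1}^3/8\qquad(0\le k<T),$$
and fix an integer $M\ge\eta_0^{-2}$.

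Let $\xi_0,\dots,\xi_T$ be independent uniforms on $[0,1)$, independent of the original variables. Define
$$E_1=(\lfloor M\xi_k\rfloor)_{k<T,\ k\text{ even}},\qquad E_2=(\lfloor M\xi_k\rfloor)_{k<T,\ k\text{ odd}}.$$
Thus $D_{[k]}$ never involves $\xi_k$, while $D_{[k+1]}$ determines $\lfloor M\xi_k\rfloor$ for $k<T$.

Let $A_k$ be the increasing affine bijection from $[0,1)$ onto $J_k(X_k)$. Define ideal ranks backward in time:
$$\tilde V_T=A_T(\xi_T),\qquad \tilde V_k=A_k\big((\xi_k+\eta_k\tilde V_{k+1})\bmod1\big).$$
The variable $\tilde V_{k+1}$ does not involve $\xi_k$. Hence, given the original variables and all $\xi_j$ with $j\ne k$, the variable $\tilde V_k$ is uniform on $J_k(X_k)$. Together with (T1), this shows that
$$\tilde V_k\text{ is uniform on }[0,1)\text{ and independent of }D_{[k]}.\tag{5}$$
Set $V_0=\tilde V_0$. Part 1 follows.

**The true ranks follow the ideal ranks.** Let $e_k=\mathbb E|V_k-\tilde V_k|$. We prove $e_k\le\eta_k^3$ by induction, starting from $e_0=0$.

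Let $\chi_k$ be the nondecreasing step function equal to $x$ on $J_k(x)$, so that $X_k=\chi_k(\tilde V_k)$. For $k<T$, put
$$Y_k=A_k\Big(\min\big\{\lfloor M\xi_k\rfloor/M,\ 1-\eta_k\big\}+\eta_k\tilde V_{k+1}\Big).$$
If $\xi_k\le1-\eta_k$, no reduction modulo $1$ occurs in $\tilde V_k$. In that case $|Y_k-\tilde V_k|\le1/M\le\eta_k^2$. Markov's inequality and the induction hypothesis give
$$\mathbb P(|V_k-Y_k|>2\eta_k^2)\le\eta_k+e_k/\eta_k^2\le2\eta_k.\tag{6}$$

Now condition on $D_{[k+1]}$. The minimum in the definition of $Y_k$ becomes a constant. By (T2), $X_k=g_{k+1}(\chi_{k+1}(\tilde V_{k+1}),L_{[k+1]})$ becomes a nondecreasing step function of $\tilde V_{k+1}$. The intervals $J_k(x)$ are disjoint and ordered by $x$. Hence $Y_k$ is a strictly increasing, piecewise affine function of $\tilde V_{k+1}$, with slopes at least $\ell\eta_k$.

By (5), it follows that $R_{D_{[k+1]}}(Y_k)=\tilde V_{k+1}$. It also follows that the conditional distribution functions of $Y_k$ are $(\ell\eta_k)^{-1}$-Lipschitz. Apply (4) with $h=2\eta_k^2$, and use (6):
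$$e_{k+1}\le\frac{4\eta_k}{\ell}+4\eta_k\le\frac{8\eta_k}{\ell}=\eta_{k+1}^3 .$$
This completes the induction.

If $V_k\notin J_k(X_k)$, then one of at most $1/\ell$ interval endpoints separates $V_k$ from $\tilde V_k$. By (3),
$$\mathbb P(V_k\notin J_k(X_k))\le\gamma:=3\eta_T^{3/2}/\ell.\tag{7}$$

**The scores follow the tied run.** Given $D_{[k]}=(l,e)$, the quantile function of $X_{k-1}$ is $g_k(\chi_k(\cdot),l)$ almost everywhere, by (T2) and (5). By (T1) and (T3), the barycenter of these quantile functions is $\chi_k$. The corresponding barycenter for $Z^{(k-1)}$ is $q_k$. So (F2) gives
$$\|q_k-\chi_k\|\le\|Z^{(k-1)}-X_{k-1}\|.$$

Let $b=\max X_0-\min X_0$. By (T3), this bounds the range of every $X_k$. Since $V_k$ is uniform, (7) yields
$$\|Z^{(k)}-X_k\|\le\|q_k-\chi_k\|+\|\chi_k(V_k)-X_k\|\le\|Z^{(k-1)}-X_{k-1}\|+b\sqrt\gamma .$$
Choose $\eta_T$ so that $\gamma\le\delta$ and $Tb\sqrt\gamma\le\delta$. Parts 2 and 3 follow. ∎

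### A.4 Proof of Proposition 3.1

If $V,V'$ are uniform and $\|V-V'\|\le t$, the definition of $\omega$ and Jensen's inequality give
$$\big\|q(V)-\mathbb E[q(V')\mid V]\big\|\le\|q(V)-q(V')\|\le\omega(t).\tag{8}$$
The function $\omega$ is nondecreasing. It is positive for $t>0$ because $q$ is not constant.

We may assume that $T$ is even. Use the run of Section 4.1, with $z_0(i)$ equal to the mean of $q$ on $J(i)$. Apply Proposition 4.2 with $\delta=\min\{1/n,\omega(1/n)\}$, and put $Z=q(V_0)$. Proposition 4.1(1) and the independence of $E_1,E_2$ give the stated properties of $D_1,D_2,H$.

In (8), take $V=V_0$ and resample $V'$ uniformly in $J(I_0)$. This gives $\|Z-X_0\|\le\omega(1/n)$, and therefore
$$\|Z^{(k)}-X_k\|\le2\,\omega(1/n)\qquad(k\le T).\tag{9}$$

*Part 1.* The block $I_0$ is independent of $D_2$, and it is also independent of $H$. By Proposition 4.2(1), the same two statements hold for $V_0$. So $\mathcal U_2(Z)=\mathcal U_H(Z)=0$.

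Let $s/N$ be an endpoint of an interval $J(i)$ with $i$ even. Then $\{V_0<s/N\}=\{S_0\le s\}$. Given $(D_1,D_2)$, this event has probability within $4/N$ of $s/N$, by Proposition 4.1(1). Consecutive endpoints are at most $2/N$ apart. By monotonicity,
$$|\mathbb P(V_0\le v\mid D_1,D_2)-v|\le6/N=3/n\qquad(0\le v\le1).$$
This is the threshold bound.

It also shows that $V_*=R_{(D_1,D_2)}(Z)$ satisfies $|V_*-V_0|\le3/n$. Since $q(V_*)$ is independent of $(D_1,D_2)$, (F2) and (8) give $\mathcal U_{\rm joint}(Z)\le\omega(3/n)^2$.

*Part 2.* Apply Proposition 2.1 with $d^2=\mathcal U_1(Z)\le\mathcal U_{\rm joint}(Z)$.

*Part 3.* Let $n\le k\le T$, and suppose $V_k\in J(I_k)$. By Proposition 4.1(2):

- if $2\le S_k\le n-1$, then $H=-1$ and $I_k\le n-1$, so $V_k<1/2$;
- if $n+2\le S_k\le N-1$, then $H=+1$ and $I_k\ge n+1$, so $V_k\ge1/2$.

The remaining cases have probability at most $4/N+\delta\le3/n$. Since $q_k$ is strictly increasing, this proves the first claim.

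For the second claim, take $V$ uniform. Let $i$ be the block with the parity of $n$ such that $V\in J(i)$. Run $n$ steps of the simple random walk on the path $0,\dots,N$ from $i$, ending at $i'$. Then draw $V'$ uniformly in $J(i')$.

The laws of the $I_k$ are the stationary law of this walk conditioned on parity, so $V'$ is uniform. By the definition of $z_n$, we have $\mathbb E[q(V')\mid V]=z_n(i)$, and this variable has the law of $X_n$.

The walk is the image of a simple random walk on $\mathbb Z$ under a 1-Lipschitz folding. Hence $\|i'-i\|\le\sqrt n$, and for $n\ge4$,
$$\|V-V'\|\le(\sqrt n+2)/N\le n^{-1/2}.$$
By (8), $W_2(\mathcal L(X_n),\mu)\le\omega(n^{-1/2})$. Combining this with (9) proves the claim.

*Part 4.* The transition operator of the walk is self-adjoint for its stationary law. Its eigenfunctions are $i\mapsto\cos(\pi ji/N)$, with eigenvalues $\cos(\pi j/N)$ for $j=0,\dots,N$.

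Extend $z_0-\mathbb EX_0$ by zero on the odd blocks. This function is orthogonal to $1$ and $(-1)^i$, the eigenfunctions for $\pm1$. Its image after $k$ steps is $z_k-\mathbb EX_0$ on blocks with the parity of $k$, and zero elsewhere. Hence
$$\operatorname{sd}(X_k)\le\cos^k(\pi/N)\operatorname{sd}(X_0)\le\sigma e^{-\pi^2k/(8n^2)}\le\sigma e^{-k/n^2}.$$
Now apply (9). ∎

### A.5 Proof of Proposition 3.2

The upper bound is Proposition 2.1 with $G=H$.

For the lower bound, use the run of Section 4.1 with $z_0(i)=i$ and $N>4k$. Apply Proposition 4.2 with an even $T\ge k$ and $\delta<1/3$. Put $Z=X_0+\delta V_0$, which is a strictly increasing function of $V_0$. Then $\|Z^{(j)}-X_j\|\le2\delta$ for $j\le k$. As in Appendix A.4, $\mathcal U_2(Z)=\mathcal U_H(Z)=0$.

Since $X_1=I_1$, we have $|X_1-X_0|=1$. Therefore
$$\mathcal U_1(Z)^{1/2}=\|Z^{(1)}-Z\|\in[1-3\delta,\,1+3\delta].$$

By the proof of Proposition 4.1(2), round $j+1$ moves every cohort in slots $j+3,\dots,N-j-2$ by one slot in the direction $H$. Consider an individual with $2k+1\le S_0\le N-2k$. It satisfies $I_k=I_0+kH$ and $k\le I_k\le N-k$. A walk of $k$ steps from such a block is never reflected, so $X_k=I_k$. Thus $H(X_k-X_0)=k$ outside an event of probability $4k/N$.

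Everywhere, $|X_k-X_0|\le|z_k(I_k)-I_k|+|I_k-I_0|\le2k$. Also $\mathbb E[HX_0]=0$. By (2),
$$\mathcal U_H(Z^{(k)})^{1/2}\ge\mathbb E[HX_k]-2\delta\ge k-12k^2/N-2\delta .$$
Let $N\to\infty$ and $\delta\to0$. ∎

### A.6 Proof of Proposition 5.1

Let $G$ be the attribute that defines $\kappa$. Let $\mathcal K$ be the set of times at which $G$ is corrected, with first element $k_0\in\{1,2\}$.

For $k\ge1$, let $C_k(s,t)$ be the joint distribution function of $V_k$ and $V_{k+1}$. The argument $s$ always refers to the rank whose index lies in $\mathcal K$. Put $\tau=\mathbb E|V_2-V_1|$ and $m(t)=t-C_1(t,t)$, so that $\int_0^1m=\tau/2$.

**The functions $C_k$ increase.** Given $D_{[k]}$, both $V_k$ and $V_{k+2}$ are uniform, and $V_{k+2}$ is comonotone with $V_{k+1}$. The Fréchet upper bound gives $C_k\le C_{k+1}$.

The gap $\min(s,t)-C_1(s,t)$ is largest at $s=t$. Consequently, for $j\ge k\ge1$,
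$$0\le C_j(s,t)-C_k(s,t)\le m(t),\qquad \mathbb E|V_{k+1}-V_k|=2\int_0^1\big(t-C_k(t,t)\big)\,dt\le\tau.\tag{10}$$

**Motion is bounded by the increase.** Fix $k\in\mathcal K$. Let $F_a$ and $f_a$ be the distribution function and density of $V_{k+1}$ given $G=a$, so that $\sum_ap_af_a=1$ almost everywhere. Then
$$C_{k+1}(s,t)=\sum_ap_a\min\{s,F_a(t)\}.\tag{11}$$
Hence $C_{k+1}-C_k=\sum_ap_ar_a$, where
$$r_a(s,t)=\min\{s,F_a(t)\}-\mathbb P(V_k\le s,\,V_{k+1}\le t\mid G=a)\ge0 .$$
At $s=F_a(t)$, this equals $\mathbb P(V_{k+2}\le s<V_k\mid G=a)$.

Put $\Delta_k(t)=\max_s(C_{k+1}-C_k)(s,t)$, so that $p_ar_a(s,t)\le\Delta_k(t)$. The ranks $V_k$ and $V_{k+2}$ have equal means. The substitution $s=F_a(t)$ therefore gives
$$\mathbb E|V_{k+2}-V_k|=2\sum_a\int_0^1p_ar_a(F_a(t),t)f_a(t)\,dt\le\frac2{\min_ap_a}\int_0^1\Delta_k(t)\,dt.\tag{12}$$

**The increases are summable.** Fix $t$ and put $\Phi_j(\theta)=\max_{s\in[0,1]}\{C_j(s,t)-\theta s\}$. This is nondecreasing in $j$.

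Let $k\in\mathcal K$ with $k>k_0$. By (11) at time $k-2$, the function $C_{k-1}(\cdot,t)$ is concave and piecewise linear, with slopes in $\Theta$. So for each $s$, some $\theta\in\Theta$ satisfies $C_{k-1}(s,t)=\Phi_{k-1}(\theta)+\theta s$. Using $C_k\ge C_{k-1}$, we obtain
$$\Delta_k(t)\le\sum_{\theta\in\Theta}\big(\Phi_{k+1}(\theta)-\Phi_{k-1}(\theta)\big).$$

The sum over these $k$ telescopes. By (10), each $\theta$ contributes at most $m(t)$. The slopes $0$ and $1$ contribute nothing, because $\Phi_j(0)=t$ and $\Phi_j(1)=0$. Adding $\Delta_{k_0}\le m$ gives $\sum_{k\in\mathcal K}\Delta_k\le(|\Theta|-1)m$. By (12),
$$\sum_{k\in\mathcal K}\mathbb E|V_{k+2}-V_k|\le\kappa\tau .$$
Allowing one extra step at each end, (10) gives $\mathbb E|V_k-V_1|\le(\kappa+2)\tau$ for every $k\ge1$.

**Conclusion.** The rank $V_*$ is uniform given either attribute, and monotone couplings are optimal in $L^1$. Thus $\mathbb E|V_1-V_0|\le\alpha$ and $\tau\le\mathbb E|V_*-V_1|\le2\alpha$. It follows that $\mathbb E|V_k-V_*|\le2(\kappa+3)\alpha$.

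If $Z\in[0,1]$, then $q_k$ is increasing with values in $[0,1]$. Apply (F2), and then (3) to each level set of $q_k$:
$$\mathcal U_{\rm joint}(Z^{(k)})\le\|q_k(V_k)-q_k(V_*)\|^2\le\mathbb E|q_k(V_k)-q_k(V_*)|\le3\,(\mathbb E|V_k-V_*|)^{1/2}.$$

Finally, let $Z=V_0$ be uniform, and let $\bar Q$ be the quantile function of its joint barycenter. By (F1), $\|Z-\bar Q(V_*)\|=\mathcal U_{\rm joint}(Z)^{1/2}$. By optimality of the monotone coupling, $\|\bar Q(V_*)-V_*\|\le\|\bar Q(V_*)-Z\|$. The triangle inequality gives $\alpha\le2\,\mathcal U_{\rm joint}(Z)^{1/2}$. ∎
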